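# Which Languages Make Learning a Level of Logical Consequence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan arranged the generalized logical consequences of a theory in a hierarchy. They matched its level $\Sigma_2$ with learning in the limit when there are countably many possible theories, each described by a sentence. We remove the countability assumption and determine what the language must then satisfy. Consider ideal paradigms with an analytic set of theories, whose language is given by a Turing ideal and a bound on ranks. Level $\Sigma_2$ coincides with learnability in all of them if and only if the Turing ideal is closed under hyperarithmetic reducibility. In that case every level agrees with the corresponding Borel level. A second exact condition covers paradigms that are not ideal. For first-order logic the correspondence fails as badly as it can: for every $n$, some sentence is classifiable with $n$ mind changes and is not $\Sigma_n$, whereas every such sentence is $\Sigma_{n+1}$.

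## 1 Introduction

A learner who conjectures a sentence may be guided by any property of the data. A logical justification of the same sentence has less freedom, because its intermediate hypotheses must themselves be sentences. Whether everything learnable can be justified by one induction followed by one deduction therefore depends on the language.

Martin, Sharma and Stephan [13] call a sentence with such a justification $\Sigma_2$ in the paradigm under study. Their Proposition 13 states that three properties are equivalent: being $\Sigma_2$, being partially classifiable in the limit, and having tell-tale sets in the style of Angluin [1]. It assumes that each possible theory is described by a sentence, which allows only countably many theories. The class of all subsets of $\mathbb N$ is already excluded. Two questions arise.

1. For which languages does the equivalence extend to uncountably many theories?
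2. When it fails, how high in the hierarchy can a learnable sentence be?

We answer the first question for languages specified by a Turing ideal $I$ of permitted oracles and a bound on the ranks of formulas. For ideal paradigms, the equivalence holds exactly when $I$ is closed under hyperarithmetic reducibility, and the whole hierarchy is then the Borel hierarchy (Proposition 6). For instance, computable infinitary logic works for the Herbrand models of any of its sentences, with or without negative data. Proposition 4 gives the exact condition for agreement with the Borel hierarchy when paradigms need not be ideal and ranks are unrestricted.

As to the second question, $n$ mind changes always suffice to reach level $\Sigma_{n+1}$ in an ideal paradigm, and this is optimal for first-order arithmetic (Proposition 7). Propositions 9 and 10 of [13] separate the finite levels with sentences of increasing Borel complexity. Here they are all separated by learnable sentences.

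Several ingredients come from earlier work. The topological description of learning is known [4, 9], as is the link between mind changes and the difference hierarchy [12, 14]. The sequel [14] to [13] uses a hierarchy whose levels are divided into layers; our results concern the hierarchy of [13]. Our sufficiency proofs combine Louveau's theorem [11] with Vaught transforms [22], used as in [3]. Kihara and Sasaki [10] have already observed that Louveau's theorem extends to computable quasi-Polish spaces. The main contributions of this paper are the converses and the optimal lower bound. The closest negative result we know is Harrington's: a countable $\Pi^0_1$ subset of Baire space need not consist of arithmetical singletons (see [19]). We do not use his construction.

Sections 2 and 3 fix the notation and the framework. Section 4 describes the hierarchies by topologies. Sections 5 and 6 compare them with the Borel and difference hierarchies, and Section 7 draws the consequences for learning.

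## 2 Notation

Subsets of $\mathbb N$ are identified with points of the Cantor space $2^{\mathbb N}$. "Almost all" means all but finitely many. In any space, the $\mathbf\Sigma^0_1$ sets are the open sets, and for $\alpha>1$ the $\mathbf\Sigma^0_\alpha$ sets are the countable unions of differences of sets from lower levels. In metrizable spaces this is the usual Borel hierarchy [3]. We write $\Sigma^0_\alpha(X)$ for the effective class relative to $X$, $X^{(\eta)}$ for the $\eta$th jump of $X$, and $\omega_1^X$ for the least ordinal that is not $X$-computable.

We use the following theorems. The first is from [11], and the others can be found in [17, 18].

* **(F1)** Let $1\le\alpha<\omega_1^X$. If a $\mathbf\Sigma^0_\alpha$ set separates one $\Sigma^1_1(X)$ subset of Baire space from another, then so does a $\Sigma^0_\alpha(Y)$ set, for some $Y\ge_T X$ hyperarithmetic in $X$.
* **(F2)** Disjoint $\Sigma^1_1(X)$ sets are separated by a $\Sigma^0_\beta(X)$ set for some $\beta<\omega_1^X$. The order types in a $\Sigma^1_1(X)$ set of well-orderings are bounded below $\omega_1^X$. Every $\Pi^1_1(X)$ set is the preimage of the set of well-orderings under an $X$-computable map into the linear orderings of $\mathbb N$.
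* **(F3)** For $\eta<\omega_1^X$, the singleton $\{X^{(\eta)}\}$ is $\Pi^0_2(X)$. A set is hyperarithmetic in $X$ iff it is computable from one of these jumps.

We also need a familiar kind of forcing with labelled trees (compare [7, 15]). Given $K\in\mathbb N$, a *node* is a sequence of natural numbers of length between $1$ and $K+1$. Its *height* is $K+1$ minus its length. *Roots* have height $K$ and *leaves* have height $0$. We identify the leaves computably with $\mathbb N$. A point $x\in2^{\mathbb N}$ labels the leaves, and extends to a labelling $\hat x$ of all nodes by $0$ and $1$: a node that is not a leaf gets $1$ iff all its children get $0$.

A *$K$-condition* is a finite partial labelling $p$ that never gives $1$ to both a node and one of its children. A point $x$ *satisfies* $p$ if $p\subseteq\hat x$. The restriction of $p$ to the nodes of height at most $k$ is written $p|_k$. The case $K=0$ is Cohen forcing.

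Fix a computable list of the nodes. To *tidy $p$ up to $m$*, first give $0$ to every unlabelled node among the first $m$. Then, for each of these $m$ nodes that has label $0$ and is not a leaf, give $1$ to an unlabelled child that has no labelled children. If an increasing sequence of conditions is tidied up to arbitrarily large $m$, its union is of the form $\hat x$, by induction on height.

**Lemma 1.** *Let $1\le\delta<\omega_1^X$. For some finite $k$, $X^{(\delta+k)}$ computes, uniformly in $K$, a sequence of dense sets of $K$-conditions with the following properties. Call a point* generic *if it satisfies a member of each of these sets.*

1. *Every condition is satisfied by a generic point.*
2. *If a generic point lies in a $\Sigma^0_\delta(X)$ set $B$, then it satisfies a condition all of whose generic points lie in $B$.*

*Proof.* Define forcing for the $X$-computable Borel codes of rank at most $\delta$ in the usual way. A condition forces a basic open set if it contains the corresponding labels of leaves. It forces a union if it forces one of the terms, and it forces the complement of $B$ if no extension forces $B$. Each unit of rank costs a bounded number of jumps, so some $X^{(\delta+k)}$ computes this relation.

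For each code $B$, take the dense set of conditions that force $B$ or its complement. By induction on codes, a generic point lies in $B$ iff it satisfies a condition forcing $B$. This gives 2. For 1, alternately meet the next dense set and tidy. ∎

## 3 The framework

We recall the notions of [13]. A *paradigm* $\mathcal P=(S,\mathcal L,\mathcal W,\mathcal O,\mathcal T)$ consists of a countable vocabulary, a countable fragment of $\mathcal L^S_{\omega_1\omega}$ containing first-order logic, a class of structures, a set of sentences called observations, and a set of possible theories. We take $\mathcal O$ to be infinite.

All our paradigms are *standard*: $\mathcal T=\{D_{\mathcal O}(\mathfrak M)\mid\mathfrak M\in\mathcal W\}$, where $D_{\mathcal O}(\mathfrak M)$ is the set of observations true in $\mathfrak M$. A sentence $\varphi$ is then a generalized logical consequence of $T\in\mathcal T$ iff it holds in every $\mathfrak M\in\mathcal W$ with $D_{\mathcal O}(\mathfrak M)=T$. Let $[\varphi]$ be the set of such $T$, and let $[H]=\bigcap_{\psi\in H}[\psi]$. For finite $E\subseteq\mathcal O$, put $U_E=\{T\in\mathcal T\mid E\subseteq T\}$. We give $\mathcal T$ the topology generated by these sets.

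Call $\varphi$ *decided* if $[\varphi]\cup[\neg\varphi]=\mathcal T$. The sets $[\varphi]$ with $\varphi$ decided form a countable Boolean algebra $\mathcal D$ that contains every $U_E$. The paradigm is *ideal* if all sentences are decided.

**Definition 1 ([13]).** Let $T\in\mathcal T$. Put $\Pi^{\mathcal P}_0(T)=T$, and let $\alpha\geq1$.

1. $\varphi\in\Sigma^{\mathcal P}_\alpha(T)$ iff $U_E\cap[H]\subseteq[\varphi]$ for some finite $E\subseteq T$ and finite $H\subseteq\bigcup_{\beta<\alpha}\Pi^{\mathcal P}_\beta(T)$.
2. $\varphi\in\Pi^{\mathcal P}_\alpha(T)$ iff $T\in[\varphi]$ and there are finite $E\subseteq T$ and finite $H\subseteq\Sigma^{\mathcal P}_\alpha(T)$ such that $\neg\varphi\in\Sigma^{\mathcal P}_\alpha(T')$ for all $T'\in(U_E\cap[H])\setminus[\varphi]$.

A sentence $\varphi$ is *$\Sigma_\alpha$ in $\mathcal P$* if $\varphi\in\Sigma^{\mathcal P}_\alpha(T)$ for all $T\in[\varphi]$, and similarly for $\Pi_\alpha$.

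We measure a language by the sets it defines. A *Turing ideal* is a nonempty family of subsets of $\mathbb N$ closed under join and downward under Turing reducibility. It is *hyperarithmetically closed* if it contains every set hyperarithmetic in one of its members.

**Definition 2.** Let $I$ be a countable Turing ideal and $\lambda\le\omega_1$ a limit ordinal. Write $\lambda_X=\min(\lambda,\omega_1^X)$. The pair $(I,\lambda)$ is a *scale* if $X^{(\beta)}\in I$ for all $X\in I$ and $\beta<\lambda_X$. A paradigm has *type* $(I,\lambda)$ if, for some identification of $\mathcal O$ with $\mathbb N$:

1. for every $\varphi$, the set $\mathcal T\setminus[\varphi]$ is $\Sigma^1_1(X)$ for some $X\in I$;
2. $\mathcal D$ consists of the sets $B\cap\mathcal T$, where $B\subseteq 2^{\mathbb N}$ is $\Sigma^0_\beta(X)$ for some $X\in I$ and $\beta<\lambda_X$.

Taking $\varphi$ contradictory shows that $\mathcal T$ itself is $\Sigma^1_1$ in a member of $I$.

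**Example 1.** Let $I$ be countable and hyperarithmetically closed, and let $S$ be computable. Let $\mathcal L_I$ consist of the formulas with finitely many free variables whose syntax trees are coded in $I$. Let $\mathcal O$ be a computable set of first-order sentences. Let $\mathcal W$ be a class of Henkin structures (every individual is named by a closed term) whose atomic diagrams form a set that is $\Sigma^1_1$ in a member of $I$. The Herbrand models of a sentence of $\mathcal L_I$ form such a class.

This paradigm has type $(I,\omega_1)$. Indeed, truth of a sentence with code $Z$ is a $\Delta^1_1(Z)$ property of the atomic diagram. That gives clause 1 and, by (F2), one inclusion of clause 2. For the other inclusion, transcribe Borel codes as sentences. The paradigm is ideal whenever $\mathcal O$ contains all atomic sentences. If $I$ is the ideal HYP of hyperarithmetic sets, $\mathcal L_I$ is equivalent to computable infinitary logic.

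**Example 2.** In an *arithmetical paradigm*, $\mathcal W$ consists of all structures $(\mathbb N,0,s,+,\times,=,P)$ with $P\subseteq\mathbb N$, and $\mathcal O$ consists of the sentences $P\overline n$ and $\neg P\overline n$. Such a paradigm is ideal, and we identify $\mathcal T$ with the Cantor space. With the first-order language, $\mathcal D$ consists of the arithmetical sets, and the type is $(\mathrm{ARITH},\omega)$.

Given a scale $(I,\lambda)$, take instead the fragment generated by the transcriptions of all $X$-computable Borel codes of rank below $\lambda_X$, for $X\in I$. Its sentences are equivalent to Boolean combinations of such transcriptions and first-order sentences. The resulting paradigm $\mathcal A(I,\lambda)$ therefore has type $(I,\lambda)$.

## 4 The hierarchies as topologies

Definition 1 can be read as a process of refining the topology of $\mathcal T$. Related sequences of topologies are studied in [20].

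**Definition 3.** Let $\tau_1$ be the topology of $\mathcal T$. For $\alpha>1$, let $\tau_\alpha$ be generated by the sets $U\setminus V$ with $U,V\in\mathcal D\cap\tau_\beta$ for some $1\le\beta<\alpha$.

By induction, these topologies increase with $\alpha$, and the given generators form a base contained in $\mathcal D$. Since $\mathcal D$ is countable, every $\tau_\alpha$-open set is $\mathbf\Sigma^0_\alpha$ in $\mathcal T$.

**Proposition 1.** *For all $\alpha\ge1$, $\varphi\in\Sigma^{\mathcal P}_\alpha(T)$ iff $[\varphi]$ is a $\tau_\alpha$-neighbourhood of $T$. Hence $\varphi$ is $\Sigma_\alpha$ in $\mathcal P$ iff $[\varphi]\in\tau_\alpha$.*

*Proof.* The case $\alpha=1$ is immediate. Let $\alpha>1$, and assume the result below $\alpha$.

For the forward direction it suffices to show that $[\psi]$ is a $\tau_\alpha$-neighbourhood of $T$ whenever $\psi\in\Pi^{\mathcal P}_\beta(T)$ and $1\le\beta<\alpha$. Take $E$ and $H$ as in Definition 1. By induction there is $U=[\chi]\in\tau_\beta$, with $\chi$ decided, such that $T\in U\subseteq U_E\cap[H]$. Also by induction, every point of $V=U\setminus[\psi]$ is $\tau_\beta$-interior to $[\neg\psi]$. So $\chi\wedge\neg\psi$ is decided and defines $V$, and $V\in\tau_\beta$. Finally, $T\in U\setminus V\subseteq[\psi]$.

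Conversely, suppose that $T\in[\chi]\setminus[\theta]\subseteq[\varphi]$, where $\chi,\theta$ are decided and define members of $\tau_\beta$, $\beta<\alpha$. Put $\psi=\chi\wedge\neg\theta$. Then $\chi\in\Sigma^{\mathcal P}_\beta(T)$. Every $T'\in[\chi]\setminus[\psi]$ lies in $[\theta]\subseteq[\neg\psi]$, so $\neg\psi\in\Sigma^{\mathcal P}_\beta(T')$. Thus $\psi\in\Pi^{\mathcal P}_\beta(T)$, and $\varphi\in\Sigma^{\mathcal P}_\alpha(T)$. ∎

## 5 Connections with the Borel hierarchy

A *text* for $T$ is an infinite sequence of observations and pauses whose set of observations, its *content*, is $T$. Once $\mathcal O$ is identified with $\mathbb N$, all such sequences form a copy of Baire space. Say that a set of sequences *separates the texts* of $A_0,A_1\subseteq\mathcal T$ if it contains every text for a member of $A_0$ and no text for a member of $A_1$.

The content map is continuous for the topology generated by the sets $\{T\mid E\subseteq T\}$, and is of Baire class 1 for the Cantor topology. Taking preimages gives two observations.

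* If a $\mathbf\Sigma^0_\alpha$ subset of $\mathcal T$ separates $A_0$ from $A_1$, a $\mathbf\Sigma^0_\alpha$ set separates their texts.
* If a $\mathbf\Sigma^0_\beta$ subset of the Cantor space separates $A_0$ from $A_1$, a $\mathbf\Sigma^0_{1+\beta}$ set separates their texts.

**Lemma 2.** *Suppose that $\mathcal P$ has type $(I,\lambda)$, with $I$ hyperarithmetically closed. Let $X\in I$ and $1\le\alpha<\lambda_X$, and let $A_0,A_1\subseteq\mathcal T$ be $\Sigma^1_1(X)$. If a $\mathbf\Sigma^0_\alpha$ set separates their texts, then a member of $\tau_\alpha$ separates $A_0$ from $A_1$.*

*Proof.* The two sets of texts are $\Sigma^1_1(X)$. By (F1), a $\Sigma^0_\alpha(Y)$ set $B_*$ separates them, for some $Y\in I$ with $Y\ge_TX$.

For a finite sequence $\sigma$, let $W_\sigma$ be the set of all $T\subseteq\mathbb N$ that include its content. If $T\in W_\sigma$, the texts for $T$ that extend $\sigma$ form a nonempty $G_\delta$ set, hence a Polish space. For Borel $B$, let $B^\sigma$ be the set of $T\in W_\sigma$ such that $B$ is nonmeagre in this space.

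If $B$ is the union of the cylinders given by sequences $\rho_i$, then
$$B^\sigma=\bigcup\{W_\rho\mid\rho\text{ extends }\sigma\text{ and some }\rho_i\}.$$
If $B$ is the union of the complements of Borel sets $B_i$, the Baire property gives
$$B^\sigma=\bigcup_i\bigcup_{\rho\supseteq\sigma}(W_\rho\setminus B_i^\rho).$$
By effective transfinite recursion, if $B$ is $\Sigma^0_\beta(Y)$ with $\beta\le\alpha$, then $B^\sigma$ is uniformly $\Sigma^0_\beta(Y)$ in the Cantor space. Hence $B^\sigma\cap\mathcal T\in\mathcal D$. The same equations now show by induction that $B^\sigma\cap\mathcal T\in\tau_\beta$. For empty $\sigma$, the set $B_*^\sigma\cap\mathcal T$ is as required. ∎

**Proposition 2.** *Suppose that $\mathcal P$ is ideal of type $(I,\lambda)$, with $I$ hyperarithmetically closed. For $1\le\alpha<\omega_1$, a sentence $\varphi$ is $\Sigma_\alpha$ in $\mathcal P$ iff $[\varphi]$ is $\mathbf\Sigma^0_\alpha$ in $\mathcal T$.*

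*Proof.* The forward direction follows from Proposition 1. For the converse, choose $X\in I$ and $\beta<\lambda_X$ such that $\mathcal T$ is $\Sigma^1_1(X)$ and $[\varphi]$ is the trace on $\mathcal T$ of a $\Sigma^0_\beta(X)$ set. Apply Lemma 2 to $[\varphi]$ and $[\neg\varphi]$ at level $\min(\alpha,1+\beta)$, which is below $\lambda_X$. ∎

The closure assumption is needed even for very simple sets. Given closed sets $2^{\mathbb N}=C_0\supseteq\dots\supseteq C_n$, the *depth* of $x$ is the largest $k$ with $x\in C_k$. We call the set of points of odd depth an *$n$-chain set*. Such sets lie at finite levels of the difference hierarchy.

**Proposition 3.** *Let $(I,\lambda)$ be a scale, with $I$ not hyperarithmetically closed. In $\mathcal A(I,\lambda)$, there is a $2$-chain set $R\in\mathcal D$ whose complement is not in $\tau_2$.*

*Proof.* By (F3), there are $X\in I$ and $\eta<\omega_1^X$ with $Y=X^{(\eta)}\notin I$. Write $\{Y\}=\bigcap_kV_k$, where the $V_k$ are uniformly $\Sigma^0_1(X)$. Let $V_k[s]$ be the clopen part of $V_k$ enumerated by stage $s$. Choose a strictly increasing $Y$-computable sequence $(a_k)$ with $Y\in V_k[a_k]$.

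No function $g$ coded in $I$ bounds this sequence. Otherwise $\{Y\}=\bigcap_kV_k[g(k)]$ would be a $\Pi^0_1(X\oplus g)$ singleton in the Cantor space, giving $Y\le_TX\oplus g$. (This is the classical argument for moduli of hyperarithmetic sets; see [21].)

Put
$$C=\{x\mid x(a_k)=0\text{ for all }k\},$$
$$R=\{\sigma^\frown1^\frown Y\mid k\in\mathbb N,\ |\sigma|=a_k,\ \sigma(a_j)=0\text{ for all }j<k\}.$$
The cylinders given by these strings $\sigma^\frown1$ partition the complement of $C$, and each contains exactly one point of $R$. Hence $C\cup R$ is closed, and $R$ is the $2$-chain set given by $C\cup R\supseteq C$. Every point of $C$ is a limit of points of $R$.

A point is in $R$ iff one of its tails is $Y$ and the preceding string has the required form. The first property is $\Pi^0_2(X)$, and the second can then be decided from that tail. So $R$ is arithmetical in $X$, and $R\in\mathcal D$.

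Next we find $x\in C$ that satisfies a member of every dense set $\Delta\in I$ of $0$-conditions. Given $\Delta$, choose an increasing $g$ coded in $I$, with $g(m)>m$, such that every string of length $m+1$ has an extension of length $g(m)$ that includes a member of $\Delta$. There are infinitely many $k$ with $g(a_k)\le a_{k+1}$, since otherwise iterating $g$ would bound $(a_k)$. Take a string consistent with $C$, pad it with zeros to length $a_k+1$ for a large such $k$, and extend it to length $g(a_k)$ so as to meet $\Delta$. The result is still consistent with $C$. Treating the countably many $\Delta$ in turn yields $x$.

Suppose that $x\in U\setminus V$, with $U,V\in\mathcal D$ open. As $(I,\lambda)$ is a scale, the dense sets that Lemma 1 provides for the complement of $V$ belong to $I$. That complement therefore contains a dense subset of a neighbourhood of $x$. Being closed, it contains the neighbourhood. So $U\setminus V$ is a neighbourhood of $x$ and meets $R$. Thus $x\notin R$, but $x$ is not $\tau_2$-interior to the complement of $R$. ∎

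For paradigms that are not ideal, more is required. Call $I$ *bounding* if the following holds for every $X\in I$ and every $\Sigma^1_1(X)$ set of linear orderings of $\mathbb N$: if the order types of its well-ordered members are bounded below $\omega_1$, then each of these members has an isomorphic copy in $I$. Countable bounds of this kind are studied in [5, 8].

**Proposition 4.** *Let $(I,\omega_1)$ be a scale. The following are equivalent.*

1. *$I$ is bounding.*
2. *In every standard paradigm $\mathcal P$ of type $(I,\omega_1)$, for all $1\le\alpha<\omega_1$, a sentence $\varphi$ is $\Sigma_\alpha$ in $\mathcal P$ iff $[\varphi]$ is $\mathbf\Sigma^0_\alpha$ in $\mathcal T$.*

*Proof.* By (F3), $I$ is hyperarithmetically closed. Assume 1, and let $[\varphi]$ be $\mathbf\Sigma^0_\alpha$. Choose $X\in I$ such that $\mathcal T$ and $A_1=\mathcal T\setminus[\varphi]$ are $\Sigma^1_1(X)$. By (F2), there is an $X$-computable map $r$ into the linear orderings such that $r(T)$ is a well-ordering iff $T\notin A_1$. The set $r(\mathcal T)$ is $\Sigma^1_1(X)$, and its well-ordered members form $r([\varphi])$. The latter set is analytic, because $[\varphi]$ is Borel in $\mathcal T$. So its order types are bounded.

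Given $T\in[\varphi]$, we can thus choose a copy $Z\in I$ of $r(T)$. The set $A_0=\{T'\in\mathcal T\mid r(T')\cong Z\}$ is $\Sigma^1_1(X\oplus Z)$, and $T\in A_0\subseteq[\varphi]$. By (F2), a $\Sigma^0_\beta(X\oplus Z)$ set separates $A_0$ from $A_1$, with $\beta<\omega_1^{X\oplus Z}$. Lemma 2 at level $\min(\alpha,1+\beta)$ shows that $[\varphi]$ is a $\tau_\alpha$-neighbourhood of $T$. With Proposition 1, this proves 2.

Assume 2, and let $\mathcal R$ be a nonempty set of orderings as in the definition of bounding, with bounded well-ordered part. Use Example 1 with the expansions of standard arithmetic by $P\in\mathcal R$ and an arbitrary $Q\subseteq\mathbb N$. Take as observations the sentences $P\overline n$ and $\neg P\overline n$, so that $\mathcal T$ is $\mathcal R$. Let $\varphi$ say that $Q$ is empty or has a least element in the ordering coded by $P$.

Then $[\varphi]$ is the set of well-orderings in $\mathcal R$. It is Borel in $\mathcal T$, since the well-orderings of type below a given countable ordinal form a Borel set. By 2 and Proposition 1, it is a union of members of $\mathcal D$. Each of these is a $\Sigma^1_1(Z)$ set of well-orderings for some $Z\in I$, so its members have $Z$-computable copies by (F2). ∎

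Closing off in $\omega$ steps extends any countable Turing ideal to a countable one that is bounding and hyperarithmetically closed. HYP is not bounding. Indeed, Kleene's $O$ is a $\Pi^1_1$ singleton, and the well-ordering that (F2) assigns to it has no hyperarithmetic copy, since otherwise the singleton would be $\Sigma^1_1$ and $O$ hyperarithmetic. So Proposition 2 needs the assumption that $\mathcal P$ is ideal.

## 6 Connections with the difference hierarchy

We now show that an arithmetical $n$-chain set, or its complement, can escape $\tau_n$. The idea is to embed an example built with a stronger oracle in such a way that the points of one kind reveal that oracle, while the points of the other kind are generic. Each embedding gains one level.

The embedding is a priority construction in the style of Ash [2], organized by Montalbán's true stages [6, 16]. We include a proof of the known finite form that we need. A *tree order* is a partial order on binary strings, with the empty string least, in which the predecessors of each string form a chain. A *branch* is an infinite chain closed under predecessors.

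**Lemma 3.** *Let $A\subseteq2^{\mathbb N}$ be $\Sigma^0_{N+1}(Y)$. There are $Y$-computable tree orders $\preceq_0,\dots,\preceq_N$ and a $Y$-computable set $G$ of strings such that:*

1. *$\preceq_0$ is the prefix order, and $\sigma\preceq_{k+1}\nu$ implies $\sigma\preceq_k\nu$;*
2. *if $\rho\preceq_k\sigma\preceq_k\nu$ and $\rho\preceq_{k+1}\nu$, then $\rho\preceq_{k+1}\sigma$;*
3. *every $z$ has a $\preceq_N$-branch of prefixes, almost all of which are in $G$ if $z\in A$, and none of which is in $G$ otherwise.*

*Proof.* Along with $\preceq_k$, we define for each $z$ a branch of prefixes, called *$k$-true*. For an effective list $(B_e)$ of the $\Sigma^0_{k+1}(Y)$ sets, we also define uniformly $Y$-computable, $\preceq_k$-upward closed sets $G_e$ such that $z\in B_e$ iff some $k$-true prefix of $z$ is in $G_e$. At level $N$ this gives 3. For $k=0$, every prefix is true and the sets $G_e$ are obtained directly.

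Given level $k$, pad the list so that infinitely many $G_e$ contain all strings. Let $m$ take the value $-1$ on the empty string. For other $\sigma$, let $m(\sigma)$ be the least $e$ such that $\sigma\in G_e$ and $e\ne m(\rho)$ for all $\rho\prec_k\sigma$. Along the $k$-true prefixes of $z$, the function $m$ is injective. Its nonnegative values there are exactly the $e$ with $z\in B_e$, because if such an $e$ were omitted, almost all values would be below $e$.

Put $\sigma\preceq_{k+1}\nu$ iff $\sigma\preceq_k\nu$ and $m(\sigma)<m(\rho)$ whenever $\sigma\prec_k\rho\preceq_k\nu$. This relation is transitive and satisfies 2, so it is a tree order. Call a $k$-true prefix *$(k+1)$-true* if $m$ is larger at every later $k$-true prefix. Taking minima of $m$ over tails shows that there are infinitely many of these, and they form a $\preceq_{k+1}$-branch.

If $\sigma$ is $(k+1)$-true and $e<m(\sigma)$, then $z\notin B_e$ iff $e\neq m(\rho)$ for all $\rho\prec_k\sigma$. Now write a $\Sigma^0_{k+2}(Y)$ set effectively as $\bigcup_i(2^{\mathbb N}\setminus B_{e_i})$. Assign to it the $\preceq_{k+1}$-upward closure of the set of $\sigma$ for which some $i\le|\sigma|$ has $e_i<m(\sigma)$ and $e_i\ne m(\rho)$ for all $\rho\prec_k\sigma$. This completes level $k+1$. ∎

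**Lemma 4.** *Let $1\le\delta<\omega_1^X$. There is $Y\ge_TX$ such that, for every $A\subseteq2^{\mathbb N}$ arithmetical in $Y$, some $Y$-computable injection $h:2^{\mathbb N}\to2^{\mathbb N}$ has the following properties.*

1. *$h(A)$ is arithmetical in $X$.*
2. *If $z\notin A$ and $z_i\to z$, there are points $x_{ij}\notin h(A)$ with $\lim_jx_{ij}=h(z_i)$ for all $i$, such that every $\Sigma^0_\delta(X)$ set containing $h(z)$ contains $x_{ij}$ for almost all $i$ and all $j$.*

*Proof.* Let $Y$ be the jump of $X$ given by Lemma 1. Given $A$, take $N$, the tree orders and $G$ from Lemma 3, and use $(N+1)$-conditions. Index the roots by pairs $\langle m,i\rangle$, and put
$$d(x)=\{m\mid\hat x(\langle m,i\rangle)=1\text{ for infinitely many }i\}.$$
The map $d$ is arithmetical. Add to the sequence of Lemma 1 the computable dense sets which ensure that $d(x)=\mathbb N$ for every generic $x$. Note that $Y\neq\mathbb N$.

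We construct conditions $p_\sigma$, computably in $Y$, such that
$$\sigma\preceq_k\nu\quad\text{implies}\quad p_\sigma|_{k+1}\subseteq p_\nu.\tag{$*$}$$
The empty string receives the empty condition. Let $\nu=\sigma^\frown b$, and for $k\le N$ let $\nu_k$ be the immediate $\preceq_k$-predecessor of $\nu$. Put
$$q=\bigcup_{k\le N}p_{\nu_k}|_{k+1}.$$

To see that $q$ is a condition, let $j<k$. We have $\nu_k\preceq_j\nu_j\preceq_j\nu$ and $\nu_k\preceq_{j+1}\nu$, so $\nu_k\preceq_{j+1}\nu_j$. By $(*)$, $p_{\nu_k}|_{j+2}\subseteq p_{\nu_j}$. A conflict between the $j$th and $k$th terms of $q$ involves only nodes of height at most $j+2$. It would therefore be a conflict within $p_{\nu_j}$, which is impossible.

Any choice of $p_\nu\supseteq q$ preserves $(*)$, because $\rho\prec_k\nu$ implies $\rho\preceq_k\nu_k$. We obtain $p_\nu$ from $q$ in three steps.

* (a) Take the least leaf such that neither it nor its parent is labelled by any $p_\rho$ with $\rho\preceq_0\sigma$. Give it the label $b$.
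* (b) Tidy up to $|\nu|$.
* (c) If $\nu\in G$, then for each $m\in Y$ below $|\nu|$, give $1$ to an unlabelled root $\langle m,i\rangle$ with no labelled children. If $\nu\notin G$, extend successively into the first $|\nu|$ dense sets.

Let $h(z)$ be the union of the $p_\sigma|_0$ over all prefixes $\sigma$ of $z$. By $(*)$ and (b), $h$ is total and $Y$-computable. By (a), it is injective.

Let $\sigma_0,\sigma_1,\dots$ be the branch of $z$ given by Lemma 3. The conditions $p_{\sigma_s}$ increase by $(*)$, and by (b) their union is $\widehat{h(z)}$. If $z\notin A$, then $h(z)$ is generic by (c).

Suppose that $z\in A$. At $\nu=\sigma_{s+1}$, only the term $p_{\nu_N}=p_{\sigma_s}$ of $q$ contains roots. Steps (a) and (b) give $1$ to no root. For almost all $s$, the only roots newly labelled $1$ thus come from the first case of (c). Hence $d(h(z))=Y$.

By compactness, the range of $h$ is $\Pi^0_1(Y)$ and $h^{-1}$ is $Y$-computable on it. So $h(A)$ is defined by an arithmetical formula $\Theta(x,Y)$. We have just seen that $d$ has the value $Y$ on $h(A)$, so
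$$x\in h(A)\quad\text{iff}\quad d(x)=Y\text{ and }\Theta(x,d(x)).$$
By (F3), the right side is arithmetical in $X$. This proves 1.

For 2, let $(\sigma_s)$ be the branch of $z\notin A$. Let $s(i)$ be the largest $s\le i$ such that $\sigma_s$ is a prefix of $z_i$, and write $q_i=p_{\sigma_{s(i)}}$. Since $z_i\to z$, we have $s(i)\to\infty$.

Given $j$, let $\nu$ be the prefix of $z_i$ of length $|\sigma_{s(i)}|+j$. By $(*)$, $q_i|_1\subseteq p_\nu$, so $q_i\cup p_\nu|_0$ is a condition. Let $x_{ij}$ be a generic point satisfying it. Then $\lim_jx_{ij}=h(z_i)$, and $x_{ij}\notin h(A)$ because $d(x_{ij})\ne Y$.

Finally, let $B$ be a $\Sigma^0_\delta(X)$ set containing the generic point $h(z)$. By Lemma 1, $h(z)$ satisfies a condition $p$ whose generic points all lie in $B$. For almost all $i$ we have $p\subseteq q_i$, and then $x_{ij}\in B$ for all $j$. ∎

**Lemma 5.** *Let $n\ge1$ and $1\le\delta<\omega_1^X$. There are an $n$-chain set $A$, arithmetical in $X$, and points $x_t$ for $t\in\mathbb N^{\le n}$, such that:*

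1. *$x_t\in A$ iff $n-|t|$ is odd;*
2. *if $|t|<n$, then $\lim_ix_{ti}=x_t$;*
3. *if $|t|\le n-2$, every $\Sigma^0_\delta(X)$ set containing $x_t$ contains $x_{tij}$ for almost all $i$ and all $j$.*

*Proof.* We argue by induction on $n$, for all $X$ at once. For $n=1$, take $A=C_1=\{0^\omega\}$, $x_\emptyset=0^\omega$ and $x_i=0^i1^\omega$.

For the step to $n+1$, take $Y$ from Lemma 4. The inductive hypothesis for $Y$ and $\delta$ gives closed sets $C'_0\supseteq\dots\supseteq C'_n$, their $n$-chain set $A'$, and points $z_t$. Apply Lemma 4 to $2^{\mathbb N}\setminus A'$, obtaining $h$. Put $C_0=2^{\mathbb N}$ and $C_{k+1}=h(C'_k)$. These sets are compact, and $h$ raises depth by exactly one. Their $(n+1)$-chain set is thus $A=h(2^{\mathbb N}\setminus A')$, which is arithmetical in $X$.

Put $x_t=h(z_t)$ for $|t|\le n$. If $|t|=n-1$, then $z_t\in A'$ and $z_{ti}\to z_t$, so Lemma 4 supplies points $x_{tij}\notin A$. Clause 1 follows. Clause 2 follows from the continuity of $h$ and the choice of these points. Clause 3 holds by that choice when $|t|=n-1$. For shorter $t$ it follows from the inductive hypothesis, because the preimage under $h$ of a $\Sigma^0_\delta(X)$ set is $\Sigma^0_\delta(Y)$. ∎

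Say that an arithmetical paradigm has *bounded rank* if $\mathcal D\subseteq\Sigma^0_\delta(\emptyset)$ for some computable ordinal $\delta$. This holds for the first-order language. It also holds for every fragment generated by computable infinitary formulas of rank below a fixed computable ordinal.

**Proposition 5.** *In an arithmetical paradigm of bounded rank, for every $n\ge1$ there is an arithmetical $n$-chain set which, or whose complement, is not in $\tau_n$.*

*Proof.* Apply Lemma 5 with $X=\emptyset$. We show by induction on $k\ge1$ that if $|t|+k\le n$, every $\tau_k$-open set containing $x_t$ contains almost all $x_{ti}$. For $k=1$ this is clause 2.

Suppose that $|t|+k+1\le n$ and $x_t\in U\setminus V$, with $U,V\in\mathcal D\cap\tau_k$. By induction, almost all $x_{ti}$ are in $U$. Clause 3 applies to the complement of $V$, so for almost all $i$ no $x_{tij}$ is in $V$. For these $i$, the inductive hypothesis at $ti$ gives $x_{ti}\notin V$. This completes the induction.

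By clause 1, whichever of $A$ and its complement contains $x_\emptyset$ contains no $x_i$. That set is not in $\tau_n$. ∎

## 7 Connections to learning

As in [13], a learner is a partial function, not necessarily computable, from finite sequences of data to sets of sentences. It *accepts* $\varphi$ on a sequence if its output is defined and contains $\varphi$.

**Definition 4.** A learner *partially classifies* $\varphi$ if, for all $T\in\mathcal T$ and all texts for $T$, it accepts $\varphi$ on almost all initial segments iff $T\in[\varphi]$. It *classifies $\varphi$ with $n$ mind changes* if moreover it switches between accepting and not accepting at most $n$ times on each such text, starting from the empty segment.

The tell-tale condition of [13] asks that each $T\in[\varphi]$ have a finite subset $D_T$ such that all theories between $D_T$ and $T$ are in $[\varphi]$. It holds vacuously when negative data are available, so it is too weak for uncountable classes. It has to be imposed jointly on the theories that share a tell-tale.

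**Definition 5.** A sentence $\varphi$ has *joint tell-tales* if one can choose a finite $D_T\subseteq T$ for each $T\in[\varphi]$ so that the following holds for all $T'\in\mathcal T$ and finite $D\subseteq T'$: if every finite subset of $T'$ is included in some $T\in[\varphi]$ with $D_T=D$, then $T'\in[\varphi]$.

The equivalence of the first two clauses below is the known topological description of learning [4, 9].

**Lemma 6.** *In a standard paradigm, the following are equivalent.*

1. *Some learner partially classifies $\varphi$.*
2. *$[\varphi]$ is $\mathbf\Sigma^0_2$ in $\mathcal T$.*
3. *$\varphi$ has joint tell-tales.*

*Proof.* Write $U_\sigma$ for $U_E$ when $E$ is the content of $\sigma$. Assume 1. Let $V_\sigma$ be the union of the $U_\rho$ over all $\rho\supseteq\sigma$ on which the learner does not accept. Then $U_\sigma\setminus V_\sigma\subseteq[\varphi]$. If $T$ lies in none of these differences, we can build a text for $T$ on which the learner fails to accept infinitely often. So their union is $[\varphi]$, which proves 2.

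Assume 2, and write $[\varphi]=\bigcup_i(U_{E_i}\setminus V_i)$ with $V_i$ open. Let $i(\sigma)$ be the least $i$, if any, such that the content of $\sigma$ includes $E_i$ and $U_\sigma\not\subseteq V_i$. On a text for $T$, the requirement on $i$ eventually always holds if $T\in U_{E_i}\setminus V_i$, and eventually always fails otherwise. So $i(\sigma)$ converges iff $T\in[\varphi]$. Accepting exactly when $i(\sigma)$ is defined and unchanged from the previous step proves 1.

Still assuming 2, let $T\in[\varphi]$. If $T$ is finite, put $D_T=T$. Otherwise choose $i$ with $T\in U_{E_i}\setminus V_i$, and a finite $D_T$ with $E_i\subseteq D_T\subseteq T$ and $|D_T|\ge i$. A theory $T'\in U_D$ in the closure of $\{T\in[\varphi]\mid D_T=D\}$ either equals $D$ with $D\in[\varphi]$, or lies outside $V_i$ for one of the finitely many $i\le|D|$ with $E_i\subseteq D$. In both cases $T'\in[\varphi]$, which proves 3.

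Finally, 3 says that $[\varphi]$ is the union over finite $D$ of the sets $U_D\cap\overline{\{T\in[\varphi]\mid D_T=D\}}$. This gives 2. ∎

We can now answer the first question of the introduction.

**Proposition 6.** *Let $(I,\lambda)$ be a scale. The following are equivalent.*

1. *$I$ is hyperarithmetically closed.*
2. *In every ideal paradigm $\mathcal P$ of type $(I,\lambda)$, for all $1\le\alpha<\omega_1$, a sentence $\varphi$ is $\Sigma_\alpha$ in $\mathcal P$ iff $[\varphi]$ is $\mathbf\Sigma^0_\alpha$ in $\mathcal T$.*
3. *In every ideal paradigm $\mathcal P$ of type $(I,\lambda)$, a sentence is $\Sigma_2$ in $\mathcal P$ iff it is partially classifiable, iff it has joint tell-tales.*
4. *In $\mathcal A(I,\lambda)$, every sentence classifiable with two mind changes is $\Sigma_2$.*

*Proof.* Proposition 2 shows that 1 implies 2. By Lemma 6, 2 implies 3, and 3 clearly implies 4.

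In an arithmetical paradigm, a sentence that defines an $n$-chain set or its complement is classifiable with $n$ mind changes. The learner answers according to the parity of the largest $k$ such that $C_k$ has a point consistent with the data. This number never increases, and it converges to the true depth because the $C_k$ are closed. So if 1 fails, Proposition 3 refutes 4. ∎

When $\lambda=\omega_1$ and $I$ is bounding, Proposition 4 extends clause 3 to all standard paradigms of that type. The next result answers the second question.

**Proposition 7.** *Let $n\ge1$.*

1. *In every ideal paradigm $\mathcal P$, whatever its language, a sentence classifiable with $n$ mind changes is both $\Pi_n$ and $\Sigma_{n+1}$ in $\mathcal P$.*
2. *In every arithmetical paradigm $\mathcal P$ of bounded rank, some first-order sentence is classifiable with $n$ mind changes and belongs to $\Pi^{\mathcal P}_n(T)\setminus\Sigma^{\mathcal P}_n(T)$ for some $T\in\mathcal T$.*

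*Proof.* For 1, fix a learner for $\varphi$. Given $T\in\mathcal T$, choose a finite sequence $\sigma$ with content included in $T$ along which the learner changes its mind as often as possible, say $n-r(T)$ times. Its answer on $\sigma$ is correct for $T$, because $\sigma$ extends to a text for $T$. Let $\psi$ be whichever of $\varphi$ and $\neg\varphi$ is a consequence of $T$, and put $V=U_\sigma\setminus[\psi]\in\mathcal D$. Every $T'\in V$ requires a further mind change after $\sigma$, so $r(T')<r(T)$.

We show by induction on $r(T)$ that $[\psi]$ is a $\tau_{r(T)+1}$-neighbourhood of $T$. If $r(T)=0$, then $V$ is empty. Otherwise $V\in\tau_{r(T)}$ by the inductive hypothesis, and $T\in U_\sigma\setminus V\subseteq[\psi]$. Hence $\psi\in\Sigma^{\mathcal P}_{n+1}(T)$. In either case $V\in\tau_n$, so the content of $\sigma$ also witnesses $\psi\in\Pi^{\mathcal P}_n(T)$.

For 2, take a first-order sentence defining the set of Proposition 5 that is not in $\tau_n$. It is classifiable with $n$ mind changes, as in the proof of Proposition 6. It is $\Pi_n$ in $\mathcal P$ by 1, and it is not $\Sigma_n$ in $\mathcal P$ by Proposition 1. ∎

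**Corollary 1.** *Take the worlds of Example 2, the first-order language, and the positive observations $P\overline m$ only. For every $n\geq1$, some partially classifiable sentence is not $\Sigma_n$ in this paradigm.*

*Proof.* The map $j(x)=x\oplus(\mathbb N\setminus x)$ embeds the Cantor space in $\mathcal T$. The complement $F$ of its range is $\mathbf\Sigma^0_2$, since it consists of the sets that contain both or neither of $2m$ and $2m+1$ for some $m$. Let $B\notin\tau_n$ be the set given by Proposition 5 for the first-order language. Then $j(B)\cup F$ is arithmetical and $\mathbf\Sigma^0_2$, so a partially classifiable sentence defines it.

Preimages under $j$ preserve open sets and arithmetical sets. By induction on $k$, they preserve $\tau_k$-open sets. As the preimage of $j(B)\cup F$ is $B$, the sentence is not $\Sigma_n$. ∎

## 8 Conclusion

The identification of learning with level $\Sigma_2$ does not depend on the number of possible theories. For ideal paradigms and languages given by scales, it depends exactly on hyperarithmetic closure, and it brings with it the identification of every level with a Borel level. In first-order arithmetic, by contrast, each mind change can cost a full alternation of induction and deduction. A system that aims to justify everything learnable by $\Sigma_2$ inferences thus needs infinitary hypotheses, even for first-order queries.

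One question remains open. For a scale that is not hyperarithmetically closed, we have shown that learnable sentences escape level $\Sigma_2$. We have shown that they escape every finite level only under the assumption of bounded rank, and we do not know whether this holds for every such scale.
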